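# Lower Bounds for Detecting Partially Shared Subspaces with a Higher-Order GSVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order generalized singular value decomposition (HO-GSVD) compares $N$ data matrices through the eigenvalues of a single matrix. In the version of Kempf, Goulart and Duncan, the two extreme admissible eigenvalues characterize directions that are common to all matrices or isolated in one. A direction shared with equal weight by $k$ matrices, and absent from the others, produces an intermediate eigenvalue, and those authors asked whether the converse holds. It fails for $1<k<N$, and we determine how far the construction must be changed to repair it. A sum of terms that each involve at most $r$ of the normalized data matrices can detect such directions by a fixed eigenvalue, in every dimension, if and only if $r\ge\min\{k,N+1-k\}$. The lower bound allows arbitrary functions as terms, and an explicit polynomial attains it. For $r<\min\{k,N-k\}$, we ask what fraction of the energy of some direction is guaranteed to lie in $k$ of the matrices. For terms that respect common eigenvectors, such as rational expressions, the best dimension-free guarantee is the largest zero of a Hahn polynomial divided by $k$. We also find the sharp guarantee given by an eigenvalue of the original construction, for groups of at most $N/2$ matrices and eigenvalues not below that of $k=N-1$.

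## 1. Introduction

The generalized singular value decomposition [12] factors two matrices with a shared right factor. The HO-GSVD [8] does the same for $N\ge2$ matrices $A_i\in\mathbb R^{m_i\times n}$ of full column rank, giving $A_i=U_i\Sigma_iV^T$. Kempf, Goulart and Duncan [6] extended it to matrices of any rank, assuming only that the stacked matrix $A$ has rank $n$. We make the same assumption.

A thin QR factorization of $A$ gives $A_i=Q_iR$ with $\sum_iQ_i^TQ_i=I$. The right factor of [6] is $V=R^TZ$, where $Z$ is an orthogonal matrix of eigenvectors of

$$
T_\pi=\frac1N\sum_{i=1}^N(Q_i^TQ_i+\pi I)^{-1},\qquad \pi>0. \tag{1.1}
$$

For real $\kappa\in[1,N]$, set

$$
\tau_\pi(\kappa)=\frac1\pi-\frac{\kappa}{\pi N(1+\pi\kappa)}. \tag{1.2}
$$

It is shown in [6] that the spectrum of $T_\pi$ lies in $[\tau_\pi(N),\tau_\pi(1)]$. The lower endpoint is an eigenvalue exactly when all $Q_i$ share a right singular vector with singular value $1/\sqrt N$. The upper endpoint is an eigenvalue exactly when some nonzero vector is annihilated by all but one of the $Q_i$. The two eigenspaces are called the *common* and *isolated* subspaces.

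Between these extremes lie features present in some of the datasets only, which are a familiar concern in multi-view data analysis [5]. If a right singular vector has singular value $1/\sqrt k$ for $k$ of the $Q_i$ and $0$ for the others, then $\tau_\pi(k)$ is an eigenvalue of $T_\pi$. The conclusion of [6] asks whether this implication can be reversed.

We answer the question for a class of constructions containing (1.1). Each summand of $T_\pi$ involves one matrix $Q_i$. We allow summands that are arbitrary functions of $r$ matrices, and prove that the least $r$ for which the converse can hold in all dimensions is

$$
\min\{k,\;N+1-k\}.
$$

Thus the two subspaces found in [6] are the only ones of this kind that a sum of single-matrix terms can detect. Pairwise terms add $k=2$ and $k=N-1$, and no others. We also determine how much can still be inferred when $r$ is too small, provided the terms respect common eigenvectors.

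Section 2 establishes the threshold, and Section 3 treats smaller $r$. Section 4 returns to the eigenvalues of $T_\pi$. Sections 5 and 6 discuss related work and computation.

We write $[N]=\{1,\dots,N\}$, use $\|\cdot\|$ for the Euclidean and spectral norms, and use $\preceq$ for the semidefinite order. Throughout, $k,r\in[N]$, and $\Omega$ is the set of $x\in\{0,1\}^N$ with exactly $k$ ones.

## 2. Main results

A *dataset* is a tuple $Q=(Q_1,\dots,Q_N)$ of matrices with $n$ columns and $\sum_iQ_i^TQ_i=I$. For fixed $k$, the matrices $E_i=kQ_i^TQ_i$ satisfy

$$
E_i\succeq0,\qquad \sum_{i=1}^NE_i=kI. \tag{2.1}
$$

Conversely, matrices satisfying (2.1) define a dataset through $Q_i=(E_i/k)^{1/2}$. We use this to specify examples.

For $J\subseteq[N]$ and $x\in\{0,1\}^J$, define

$$
\mathcal E_{J,x}=\{z:E_jz=x_jz\text{ for all }j\in J\},\qquad
\mathcal C_J=\bigoplus_{x\in\{0,1\}^J}\mathcal E_{J,x}.
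$$

The sum is orthogonal, and $\mathcal C_J$ shrinks as $J$ grows.

**Definition 2.1.** The *$k$-shared subspace* of a dataset is $\mathcal T_k=\mathcal C_{[N]}$.

By (2.1), only $x\in\Omega$ contribute to $\mathcal C_{[N]}$. Hence $\mathcal T_k$ is the span of the shared singular vectors described in Section 1. In particular, $\mathcal T_1$ and $\mathcal T_N$ are the isolated and common subspaces of [6].

**Definition 2.2.** Fix $N$, $k$ and $n$. A *test of order $r$* is a pair $(F,\tau)$, with $\tau\in\mathbb R$ and

$$
F(Q)=\sum_{J\subseteq[N],\ |J|\le r}F_J\big((Q_j)_{j\in J}\big)\in\mathbb R^{n\times n},
$$

such that $F(Q)z=\tau z$ for every dataset $Q$ and every $z\in\mathcal T_k$. The functions $F_J$ are arbitrary. The test is *exact* if $\tau$ is an eigenvalue of $F(Q)$ only when $\mathcal T_k\ne\{0\}$.

The question in [6] is whether the order-one test $(T_\pi,\tau_\pi(k))$ is exact.

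To construct tests of higher order, let $M_{j,1}=E_j$ and $M_{j,0}=I-E_j$. Let $W_{J,x}=\prod_{j\in J}M_{j,x_j}$, with the factors in increasing order of $j$, and define

$$
F_{k,r}=\sum_{|J|=r}\ \sum_{x\in\{0,1\}^J}\ \sum_{j\in J}W_{J,x}^T(E_j-x_jI)^2W_{J,x}\ \succeq\ 0. \tag{2.2}
$$

**Theorem 2.3.** *The pair $(F_{k,r},0)$ is a test of order $r$. If $r\ge\min\{k,N+1-k\}$ or $n<2^r$, then $\ker F_{k,r}=\mathcal T_k$ for every dataset, so the test is exact.*

We first identify the kernel in general.

**Lemma 2.4.** *The kernel of $F_{k,r}$ is $\mathcal L_r:=\bigcap_{|J|\le r}\mathcal C_J$.*

*Proof.* If $F_{k,r}z=0$, then $W_{J,x}z\in\mathcal E_{J,x}$ for all $x$ and all $|J|=r$. Since $\sum_xW_{J,x}=I$, it follows that $z\in\mathcal C_J$. Conversely, if $z\in\mathcal C_J$, then $W_{J,x}z$ is the component of $z$ in $\mathcal E_{J,x}$. All terms of (2.2) belonging to $J$ therefore annihilate $z$. ∎

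*Proof of Theorem 2.3.* The first claim follows from $\mathcal T_k\subseteq\mathcal L_r$. We prove the reverse inclusion in each of the three cases.

Suppose that $r\ge k$, and let $z\in\mathcal L_r$. For $|J|\le k$, the vector $z_J=\big(\prod_{j\in J}E_j\big)z$ does not depend on the order of the factors, and $E_jz_J=z_J$ for $j\in J$. By (2.1),

$$
(k-|J|)\,z_J=\sum_{i\notin J}E_iz_J. \tag{2.3}
$$

For $|J|<k$, the terms on the right are $z_{J\cup\{i\}}$. Hence $z=z_\emptyset$ is a linear combination of the $z_J$ with $|J|=k$. For such $J$, (2.3) and $E_i\succeq0$ give $E_iz_J=0$ for every $i\notin J$. Thus $z_J\in\mathcal T_k$.

Suppose that $r\ge N+1-k$. The matrices $G_i=I-E_i$ sum to $(N-k)I$. The same argument writes $z\in\mathcal L_r$ as a linear combination of vectors $z_J=\big(\prod_{j\in J}G_j\big)z$ with $|J|=N-k$, where $G_jz_J=z_J$ for $j\in J$ and $\sum_{i\notin J}G_iz_J=0$. Since $|J|+1\le r$, we have $z_J\in\mathcal C_{J\cup\{i\}}$ and hence $G_i^2z_J=G_iz_J$. Therefore

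$$
\sum_{i\notin J}\|G_iz_J\|^2=z_J^T\sum_{i\notin J}G_iz_J=0,
$$

and again $z_J\in\mathcal T_k$.

Finally, we show that $\mathcal L_r\ne\mathcal T_k$ forces $n\ge2^r$. Choose a nonzero $z\in\mathcal L_r\cap\mathcal T_k^\perp$, and note that $\mathcal T_k^\perp$ is invariant under every $E_i$. We build a binary tree with root $z$. Each node at depth $l$ is a nonzero vector of $\mathcal T_k^\perp$ that is the component of $z$ in some $\mathcal E_{J,x}$ with $|J|=l$.

Let $y$ be such a node with $l<r$, and let $i\notin J$. Since $z\in\mathcal C_{J\cup\{i\}}$, the vectors $(I-E_i)y$ and $E_iy$ are the components of $z$ for the two extensions of $x$ to $J\cup\{i\}$. If one of them vanished for every $i\notin J$, then $y$ would lie in $\mathcal T_k$. So both are nonzero for some $i$, and we take them as the children of $y$.

Any two of the $2^r$ nodes at depth $r$ are eigenvectors, with different eigenvalues, of the matrix $E_i$ used at their last common ancestor. They are therefore orthogonal, and $n\ge2^r$. ∎

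**Theorem 2.5.** *Let $r<\min\{k,N+1-k\}$, so that $N\ge2r+1$. Suppose that*

$$
n\ge\begin{cases}2^r&\text{if }N\ge2r+2,\\ 3\cdot2^{r-1}+1&\text{if }N=2r+1.\end{cases}
$$

*Then there are a dataset $Q$ with $\mathcal T_k=\{0\}$ and a vector $z\ne0$ such that $F(Q)z=\tau z$ for every test $(F,\tau)$ of order $r$.*

*Proof.* It suffices to give the argument for the smallest $n$. For larger $n$, replace $E_i$ by $E_i\oplus(k/N)I$ in every dataset used, and extend $z$ by zeros. As $0<k/N<1$, this does not change $\mathcal T_k$.

The case $N=2r+1$ is treated in Appendix A. For $N\ge2r+2$, identify $\mathbb R^{2^r}$ with the functions of $y\in\{0,1\}^r$. Let $X_g$ be multiplication by $y_g$ for $g=1,\dots,r$, and set

$$
z(y)=1,\qquad h(y)=2^{-r/2}(-1)^{y_1+\dots+y_r},\qquad X_0=hh^T.
$$

For switches $\epsilon=(\epsilon_0,\dots,\epsilon_r)\in\{0,1\}^{r+1}$, define a dataset $Q^\epsilon$ whose matrices $E_i$ are

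- the $r$ pairs $\epsilon_gX_g,\ I-\epsilon_gX_g$ for $g=1,\dots,r$;
- the pair $I-\epsilon_0X_0,\ a_1I+\epsilon_0X_0$;
- the matrices $a_2I,\dots,a_{N-2r-1}I$.

Here the $a_l\in\{0,1\}$ are fixed and sum to $k-r-1$. This is possible because $k\ge r+1$ and $N-k\ge r$, and it ensures (2.1).

If some switch is zero, then $z\in\mathcal T_k$. Indeed, if $\epsilon_0=0$, all $E_i$ are diagonal with entries in $\{0,1\}$. If $\epsilon_g=0$ with $g\ge1$, consider the indicator functions that prescribe all coordinates except $y_g$. They are orthogonal to $h$, so they are joint eigenvectors with eigenvalues in $\{0,1\}$, and they sum to $z$.

Let $Q$ be the dataset with all switches equal to one. A joint eigenvector of $X_1,\dots,X_r$ is a multiple of a coordinate vector, and no coordinate vector is an eigenvector of $X_0$. Hence $Q$ has $\mathcal T_k=\{0\}$.

Each matrix of $Q^\epsilon$ depends on at most one switch. Every term $F_J$ of a test of order $r$ is therefore independent of at least one switch, which gives

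$$
\sum_{\epsilon}(-1)^{\epsilon_0+\dots+\epsilon_r}\big(F(Q^\epsilon)-\tau I\big)z=0.
$$

All summands with a zero switch vanish by Definition 2.2. The remaining summand must vanish too. ∎

**Corollary 2.6.** *Exact tests of order $r$ exist for every $n$ if and only if $r\ge\min\{k,N+1-k\}$. If $N\ne2k-1$, the least order of an exact test for a given $n$ is*

$$
\min\{k,\ N+1-k,\ \lfloor\log_2n\rfloor+1\}.
$$

*Proof.* Combine Theorems 2.3 and 2.5. The case $N=2r+1$ of Theorem 2.5 forces $k=r+1$, so it arises only for $N=2k-1$. ∎

In particular, the converse proposed in [6] fails for every $1<k<N$. Since one dataset and one vector defeat all tests of a given order, it does not help to choose $\pi$ from the data or to intersect the eigenspaces of several tests. Nor does it help to let the terms depend on $R$, because the examples can be taken with $R=I$.

## 3. Tests below the threshold

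A test that is not exact might still imply that some direction is nearly confined to $k$ matrices. To measure this, define for $s\in[N]$ the *concentration*

$$
c_s=\max_{|S|=s}\Big\|\sum_{i\in S}Q_i^TQ_i\Big\|
=\max_{|S|=s}\ \max_{v\ne0}\frac{\sum_{i\in S}\|A_iv\|^2}{\|Av\|^2}.
$$

Every dataset has $s/N\le c_s\le1$, and $\mathcal T_k\ne\{0\}$ implies $c_k=1$.

Call a test *regular* if for each $J$ there is a function $f_J:\mathbb R^J\to\mathbb R$ such that

$$
E_jz=\lambda_jz\ \text{ for all }j\in J\quad\Longrightarrow\quad F_Jz=f_J(\lambda)z.
$$

This holds for terms built from the $E_j$ by linear combinations, products, inverses and matrix functions of symmetric expressions. Both $T_\pi$ and $F_{k,r}$ give regular tests.

Let $x$ be uniformly distributed on $\Omega$. For $|S|=s$, the variable $t=\sum_{i\in S}x_i$ is hypergeometric. Set

$$
\xi_{r,s}=\max\big\{\mathbb E[t\,q(t)^2]\ :\ \deg q\le r,\ \mathbb E[q(t)^2]=1\big\}. \tag{3.1}
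$$

If $t$ takes at most $r+1$ values, then $\xi_{r,s}$ is the largest of them. Otherwise it is the largest zero of the orthogonal polynomial of degree $r+1$ for the law of $t$, which is a Hahn polynomial (see Appendix B).

**Theorem 3.1.** *Let $r<\min\{k,N+1-k\}$.*

*(a) There is a constant $\gamma$, depending only on $N$, $k$ and $r$, such that every dataset satisfies*

$$
c_s\ge\frac{\xi_{r,s}}k-\gamma\sqrt{\lambda_{\min}(F_{k,r})}\qquad\text{for all }s\in[N].
$$

*(b) For every $n\ge\binom Nr$, there are a dataset $Q$ with $c_s=\xi_{r,s}/k$ for all $s\in[N]$ and a vector $z\ne0$ such that $F(Q)z=\tau z$ for every regular test $(F,\tau)$ of order $r$.*

Thus a zero eigenvalue of $F_{k,r}$ certifies $c_s\ge\xi_{r,s}/k$, and no regular test of the same order certifies more in all dimensions.

The proof uses two lemmas. Call a real polynomial $p$ in $N$ noncommuting variables *invariant* if it is unchanged by every permutation of the variables. It then takes a single value $\bar p$ on $\Omega$. We write $p(E)=p(E_1,\dots,E_N)$.

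**Lemma 3.2.** *If $p$ is invariant and has degree at most $2r+1$, then*

$$
\|p(E)z-\bar p\,z\|\le\gamma_p\,(z^TF_{k,r}z)^{1/2}
$$

*for every dataset and every $z$, where $\gamma_p$ depends only on $p$, $N$, $k$ and $r$.*

*Proof.* Put $\delta=(z^TF_{k,r}z)^{1/2}$. For $|J|=r$ and $j\in J$, (2.2) gives $\|(E_j-x_jI)W_{J,x}z\|\le\delta$. Let $w$ be a word of length at most $2r+1$ in the variables indexed by $J$. Replacing its factors by scalars one at a time, starting from the right, and using $\|E_j\|\le k$, we obtain

$$
\|(w(E)-w(x)I)W_{J,x}z\|\le(2r+1)k^{2r}\delta.
$$

Two such words $w,w'$ containing the same set of variables agree at every $x\in\{0,1\}^J$. Since $\sum_xW_{J,x}=I$,

$$
\|w(E)z-w'(E)z\|\le2^{r+1}(2r+1)k^{2r}\delta. \tag{3.2}
$$

For a partition $\mathcal B$ of $\{1,\dots,d\}$, let $p_{\mathcal B}$ be the sum of all words of length $d$ whose indices are constant on each block. Different blocks may have equal indices. The $p_{\mathcal B}$ span the homogeneous invariant polynomials of degree $d$ [9]. To see this, note that an orbit of words is determined by which positions have equal indices, and that inclusion–exclusion expresses each orbit sum through the $p_{\mathcal B}$. It therefore suffices to treat $p_{\mathcal B}$ with $d\le2r+1$. Its value on $\Omega$ is $k^{|\mathcal B|}$.

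In $p_{\mathcal B}(E)$, summing over the index of a singleton block gives the factor $kI$. Every other block has at least two elements, so there are $b\le r$ of them. For each choice $j_1,\dots,j_b$ of their indices, the remaining word contains the same variables as $E_{j_1}\cdots E_{j_b}$. By (3.2), replacing it by this product changes its action on $z$ by at most a constant times $\delta$. Finally, $\sum_{j_1,\dots,j_b}E_{j_1}\cdots E_{j_b}=k^bI$. ∎

**Lemma 3.3.** *Every regular test $(F,\tau)$ of order $r$ satisfies $F(Q)z=\tau z$ for all $z\in\mathcal L_r$.*

*Proof.* Let $\phi_J$ be the multilinear polynomial that agrees with $f_J$ on $\{0,1\}^J$, with the variables of each monomial in increasing order. Put $\phi=\sum_J\phi_J-\tau$. By regularity, $(F(Q)-\tau I)z=\phi(E)z$ for $z\in\mathcal L_r$. Applying the test to the datasets $E_i=x_iI$ with $x\in\Omega$ shows that $\phi$ vanishes on $\Omega$.

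Let $\phi^*$ be $\phi$ with every word reversed, and let $p=\sum_\sigma(\phi^*\phi)^\sigma$, where $\sigma$ runs over the permutations of the variables. Then $p$ is invariant, has degree at most $2r$, and has $\bar p=0$. Lemmas 2.4 and 3.2 give

$$
\sum_\sigma\|\phi^\sigma(E)z\|^2=z^Tp(E)z=0.
$$

In particular, $\phi(E)z=0$. ∎

*Proof of Theorem 3.1.* Write $E_S=\sum_{i\in S}E_i$. For (a), let $q$ attain (3.1), and consider

$$
p_l(E)=\binom Ns^{-1}\sum_{|S|=s}E_S^{\,l}\,q(E_S)^2,\qquad l=0,1.
$$

These polynomials are invariant and have degree at most $2r+1$. For fixed $x\in\Omega$ and uniformly random $S$, the sum $\sum_{i\in S}x_i$ has the law of $t$. Hence $\bar p_0=1$ and $\bar p_1=\xi_{r,s}$.

From $E_S\preceq kc_sI$ we get $p_1(E)\preceq kc_s\,p_0(E)$. Evaluate this inequality at a unit eigenvector of $F_{k,r}$ for its smallest eigenvalue $\lambda$. By Lemma 3.2,

$$
\xi_{r,s}-\gamma_{p_1}\sqrt\lambda\le kc_s\big(1+\gamma_{p_0}\sqrt\lambda\big).
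$$

Since $c_s\le1$ and there are finitely many $s$, this proves (a).

For (b), let $\mathcal V_r$ be the space of functions on $\Omega$ given by polynomials of degree at most $r$, with inner product $\mathbb E[fg]$. As in (2.3), every multilinear monomial of degree less than $r$ is, on $\Omega$, a combination of those of degree $r$. Hence $\dim\mathcal V_r\le\binom Nr$. Define $E_if$ to be the orthogonal projection of $x_if$ onto $\mathcal V_r$. In an orthonormal basis, these operators are symmetric matrices satisfying (2.1).

For $|J|\le r$ and $y\in\{0,1\}^J$, the indicator of the event $(x_j)_{j\in J}=y$ lies in $\mathcal V_r$ and belongs to $\mathcal E_{J,y}$. These indicators sum to the constant function $z=1$. Thus $z\in\mathcal L_r$, and Lemma 3.3 applies. Moreover,

$$
\|E_S\|=\max_{0\ne f\in\mathcal V_r}\frac{\mathbb E[t f^2]}{\mathbb E[f^2]}=\xi_{r,s}, \tag{3.3}
$$

where the second equality is proved in Appendix B.

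To reach dimension $n$, replace $E_i$ by $E_i\oplus(k/N)I$. This does not change $\|E_S\|$, because the choice $q=1$ in (3.1) gives $\xi_{r,s}\ge sk/N$. ∎

**Corollary 3.2.** *The optimal guarantee $\xi_{r,k}/k$ for $c_k$ in Theorem 3.1 is less than one exactly when $r<\min\{k,N-k\}$. For fixed $r<k$, it tends to $r/k$ as $N\to\infty$.*

*Proof.* For $s=k$, the variable $t$ takes $\min\{k,N-k\}$ values below $k$. We have $\xi_{r,k}=k$ exactly when a polynomial of degree at most $r$ vanishes at all of them but not at $k$. This proves the first claim.

For the second, a multiple of $t(t-1)\cdots(t-r+1)$ gives $\xi_{r,k}\ge r$. As $N\to\infty$, the probability of $t=j$ is of order $N^{-j}$. Hence $\mathbb E[q(t)^2]=1$ implies $q(j)^2=O(N^r)$ for $j=0,\dots,r$. By interpolation, the same bound holds for $j=r+1,\dots,k$. Therefore $\mathbb E[t\,q(t)^2]\le r+O(1/N)$. ∎

## 4. The eigenvalues of $T_\pi$

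Every eigenvalue of $T_\pi$ equals $\tau_\pi(\kappa)$ for a unique real $\kappa\in[1,N]$. The following theorem determines what such an eigenvalue implies about $c_s$ when $\kappa\le N-1$ and $s\le N/2$. Expressed in terms of $\kappa$, the answer does not depend on $\pi$.

**Theorem 4.1.** *Let $N\ge3$, $\kappa\in[1,N-1]$ and $1\le s\le N/2$. Set*

$$
\alpha=\frac{s(N-s)}{N(N-1)}\Big(\frac1\kappa-\frac1N\Big),\qquad
\beta=\frac{N-2s}{N-2}\Big(\frac1\kappa-\frac2N\Big).
$$

*If $\tau_\pi(\kappa)$ is an eigenvalue of $T_\pi$ for some $\pi>0$, then*

$$
c_s\ge\frac sN+\frac\beta2+\sqrt{\alpha+\frac{\beta^2}4}. \tag{4.1}
$$

*There is a dataset with $n=N$ for which $\tau_\pi(\kappa)$ is an eigenvalue of $T_\pi$ for every $\pi>0$, and (4.1) is an equality for every $s\le N/2$.*

*Proof.* Put $P_i=Q_i^TQ_i$, $\bar P_i=P_i-I/N$ and $a=1/\kappa$. Then

$$
T_\pi=\frac1\pi I-\frac1{\pi N}\sum_iP_i(P_i+\pi I)^{-1},\qquad
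\tau_\pi(\kappa)=\frac1\pi-\frac1{\pi N(\pi+a)}. \tag{4.2}
$$

Let $z$ be a unit eigenvector for $\tau_\pi(\kappa)$. Define a probability measure $\nu$ on $[0,1]$ by $\int g\,d\nu=\sum_iz^TP_i\,g(P_i)z$. By (4.2), $\int(\pi+\lambda)^{-1}d\nu(\lambda)=(\pi+a)^{-1}$. Jensen's inequality shows that the mean $a'$ of $\nu$ is at least $a$, and that its second moment is at least $a'^2$. Consequently,

$$
\sum_iz^T\bar P_i^2z=a'-\frac1N,\qquad
\sum_iz^T\bar P_i^3z\ge\Big(a'-\frac1N\Big)\Big(a'-\frac2N\Big). \tag{4.3}
$$

Let $S$ be a uniformly random set of size $s$, and let $Y_S=\sum_{i\in S}\bar P_i$. Write $\rho_l$ for the probability that $S$ contains $l$ given indices. Expanding the powers and using $\sum_i\bar P_i=0$ gives

$$
\mathbb EY_S=0,\qquad
\mathbb EY_S^2=(\rho_1-\rho_2)\sum_i\bar P_i^2,\qquad
\mathbb EY_S^3=(\rho_1-3\rho_2+2\rho_3)\sum_i\bar P_i^3.
$$

The two coefficients are $\frac{s(N-s)}{N(N-1)}$ and $\frac{s(N-s)(N-2s)}{N(N-1)(N-2)}$. Since $N\ge2s$, (4.3) shows that the moments $\mu_l=\mathbb E[z^TY_S^lz]$ satisfy $\mu_2\ge\alpha>0$ and $\mu_3\ge\beta\mu_2$.

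Put $y=c_s-s/N$, so that $Y_S\preceq yI$. We have $y>0$, since otherwise $\mathbb EY_S=0$ would force every $Y_S$ to vanish. The matrix $(yI-Y_S)(Y_S+\frac{\mu_2}yI)^2$ is positive semidefinite. Evaluating it at $z$ and averaging gives $y\mu_2-\mu_3-\mu_2^2/y\ge0$. Hence $y^2-\beta y-\alpha\ge0$, which proves (4.1).

For the example, let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, let $z=\mathbf 1/\sqrt N$, and let $w_i$ be the unit vector along $e_i-\mathbf 1/N$. Define

$$
u_i=\sqrt{\kappa/N}\,z+\sqrt{1-\kappa/N}\,w_i,\qquad
P_i=a\,u_iu_i^T+\frac{1-a}{N-2}\big(I-zz^T-w_iw_i^T\big)\succeq0.
$$

With $d=(a-2/N)/(N-2)$ and $\eta=\sqrt{(a-1/N)/N}$, this reads

$$
\bar P_i=\eta\,(zw_i^T+w_iz^T)+d\big((N-1)w_iw_i^T-I+zz^T\big).
$$

Since $\sum_iw_i=0$ and $\sum_iw_iw_i^T=\frac N{N-1}(I-zz^T)$, the $P_i$ sum to $I$, so $Q_i=P_i^{1/2}$ is a dataset. On the invariant plane spanned by $z$ and $w_i$, the matrix $P_i$ has eigenvalues $a$ and $0$. Hence $P_i(P_i+\pi I)^{-1}z=P_iz/(\pi+a)$, and (4.2) gives $T_\pi z=\tau_\pi(\kappa)z$ for every $\pi>0$.

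It remains to find the spectrum of $Y_S$. On the plane spanned by $z$ and $\sum_{i\in S}w_i$, it acts as

$$
\begin{pmatrix}0&\sqrt\alpha\\ \sqrt\alpha&\beta\end{pmatrix},
$$

whose eigenvalues are the roots of $y^2-\beta y-\alpha$. On vectors with zero sum, it acts as $(N-s)d$ if they are supported in $S$, and as $-sd$ if they are supported outside $S$. Both numbers satisfy $y^2-\beta y=s(N-s)d^2$. They therefore lie between the two roots provided that

$$
N(N-1)d^2\le a-1/N.
$$

Equality holds here for $a=1/(N-1)$ and for $a=1$. By convexity in $a$, the inequality holds between these values. ∎

For example, take $N=k^2$ and $s=\kappa=k\ge2$. Then $0\le\beta\le1/k$ and $\alpha\le1/k^2$, so the dataset of Theorem 4.1 has $c_k\le3/k$. For every $\pi$ it shows the eigenvalue of a direction confined to $k$ matrices, yet no direction has more than a fraction $3/k$ of its energy in any $k$ matrices.

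## 5. Comparison with earlier work

For $2\le k\le N-2$, noncommuting projectors with sum $kI$ are well known [7], and they already give counterexamples for $T_\pi$. Theorem 2.5 covers every order below the threshold, arbitrary terms, and the case $k=N-1$.

The closest result we know for higher order is due to Czajkowski and Grilo [2]. By numerical search, they found four projectors on $\mathbb C^8$ that commute pairwise on a vector, although their fourfold product on that vector depends on the order. The projectors $X_0,\dots,X_r$ of Section 2 exhibit this effect explicitly for every $r$. Any $r$ of them can be permuted on $z$, whereas $X_1\cdots X_rX_0z=0\ne X_0X_1\cdots X_rz$.

Averaging $q(E_S)^2$ in Theorem 3.1(a) is a form of the polynomial kernel method. That method bounds the error of sum-of-squares hierarchies through zeros of orthogonal polynomials on the sphere [4], on the Boolean cube [10] and for the Pauli algebra [1]. Here the matrices obey no relations beyond (2.1), and Lemma 3.2 supplies the required moments. Compressions of multiplication operators to polynomial spaces, as used in Theorem 3.1(b), are familiar from cubature [3].

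## 6. Computing the test matrix

Although (2.2) has $r2^r\binom Nr$ summands, it can be evaluated with $O(N^2r)$ matrix products and no inversions. For each $j\in[N]$ and $b\in\{0,1\}$, initialize $Y_0=(E_j-bI)^2$ and $Y_1=\dots=Y_{r-1}=0$. Then perform the following step for $i=1,\dots,N$.

- If $i=j$, replace every $Y_l$ by $M_{j,b}Y_lM_{j,b}$.
- If $i\ne j$, add $M_{i,0}Y_{l-1}M_{i,0}+M_{i,1}Y_{l-1}M_{i,1}$ to $Y_l$, in the order $l=r-1,\dots,1$.

The index $l$ counts the elements of $J\setminus\{j\}$ selected so far. The final $Y_{r-1}$ is therefore the sum of the terms of (2.2) with this $j$ and with $x_j=b$. Summing over $j$ and $b$ gives $F_{k,r}$. The lower bounds of this paper thus restrict the form of a test, and do not assert that $\mathcal T_k$ is expensive to compute.

## 7. Conclusion

Detecting the $k$-shared subspace by a fixed eigenvalue in all dimensions requires terms that couple $\min\{k,N+1-k\}$ matrices, and this many suffice. The characterizations in [6] therefore cover every $k$ that is accessible at order one. Below the threshold, $F_{k,r}$ gives the best dimension-free guarantee on concentration among regular tests of order $r$.

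Three cases are not settled here. For $N=2r+1$ and $k=r+1$, we have not decided whether exact tests of order $r$ exist when $2^r\le n\le3\cdot2^{r-1}$. We have not shown that Theorem 3.1(b) holds without regularity. Theorem 4.1 does not cover $s>N/2$ or $\kappa>N-1$.

## References

[1] A. Almasi, D. Bugár, C. Rouzé and P. Brown, *Convergence rates of sum-of-Hermitian-squares hierarchies for the Pauli algebra*, arXiv:2606.04940, 2026.

[2] J. Czajkowski and A. B. Grilo, *On-state commutativity of measurements and joint distributions of their outcomes*, arXiv:2101.08313, 2021.

[3] I. Degani, J. Schiff and D. J. Tannor, *Commuting extensions and cubature formulae*, Numer. Math., 101 (2005).

[4] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere, and applications in quantum information theory*, arXiv:1908.05155, 2019.

[5] I. Gaynanova and G. Li, *Structural learning and integrative decomposition of multi-view data*, Biometrics, 75 (2019).

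[6] I. Kempf, P. J. Goulart and S. R. Duncan, *A higher-order generalized singular value decomposition for rank deficient matrices*, arXiv:2102.09822, 2021.

[7] S. A. Kruglyak, V. I. Rabanovich and Yu. S. Samoilenko, *On sums of projections*, Funct. Anal. Appl., 36 (2002).

[8] S. P. Ponnapalli, M. A. Saunders, C. F. Van Loan and O. Alter, *A higher-order generalized singular value decomposition for comparison of global mRNA expression from multiple organisms*, PLoS ONE, 6 (2011), e28072.

[9] M. H. Rosas and B. E. Sagan, *Symmetric functions in noncommuting variables*, Trans. Amer. Math. Soc., 358 (2006).

[10] L. Slot and M. Laurent, *Sum-of-squares hierarchies for binary polynomial optimization*, arXiv:2011.04027, 2020.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[12] C. F. Van Loan, *Generalizing the singular value decomposition*, SIAM J. Numer. Anal., 13 (1976).

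## Appendix A. The case $N=2r+1$ of Theorem 2.5

Here $k=r+1$. We work in $(\mathbb R^3\otimes\mathcal H)\oplus\mathbb Rw$, where $\mathcal H$ is the space of functions on $\{0,1\}^{r-1}$ and $w$ is a unit vector. Let $h\in\mathcal H$ be the normalized parity function, as in Section 2. For $r=1$, this means $\mathcal H=\mathbb R$ and $h=1$. For $g=1,\dots,r-1$, let $X_g$ multiply by $y_g$ on $\mathbb R^3\otimes\mathcal H$ and annihilate $w$.

With $i=1,2,3$ and indices read modulo 3, set

$$
z=\mathbf 1\otimes1,\qquad b_i=(e_{i+1}-e_{i+2})\otimes h,\qquad B_i=\tfrac13(b_iw^T+wb_i^T),
$$

$$
C_i=\big((I_3-e_ie_i^T)\otimes I\big)\oplus\tfrac23,\qquad H=I\oplus\tfrac23.
$$

Let $C_1',C_2',C_3'$ act as $1,1,0$, respectively, on $\mathbf 1\otimes\mathcal H$, and as $2/3$ on its orthogonal complement. Then $\sum_iC_i=\sum_iC_i'=2I$ and $\sum_iB_i=0$.

The matrix $B_i$ has norm $\sqrt2/3$ and is supported on the plane spanned by $b_i$ and $w$. This plane is invariant under $C_i$, $C_i'$ and $H$, whose eigenvalues there are at least $2/3$. Hence $C_i+B_i$, $C_i'+B_i$ and $H-B_i$ are positive semidefinite.

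A triple $E_1,E_2,E_3\succeq0$ with sum $2I$, followed by the pairs $\epsilon_gX_g,\ I-\epsilon_gX_g$, defines a dataset $Q^\epsilon$ for each $\epsilon\in\{0,1\}^{r-1}$. Given a test of order $r$, put

$$
\Phi(E_1,E_2,E_3)=\sum_\epsilon(-1)^{\epsilon_1+\dots+\epsilon_{r-1}}\big(F(Q^\epsilon)-\tau I\big)z.
$$

A term $F_J$ cancels unless $J$ meets all $r-1$ pairs. In that case $J$ contains at most one index of the triple. Absorbing constants, we can therefore write

$$
\Phi(E_1,E_2,E_3)=\psi_1(E_1)+\psi_2(E_2)+\psi_3(E_3).
$$

Call a triple *good* if there is a subspace $\mathcal U\subseteq\mathbb R^3$ containing $\mathbf 1$ such that the $E_i$ act on $\mathcal U\otimes\mathcal H$ as $\Pi_i\otimes I$, with commuting orthogonal projectors $\Pi_i$ on $\mathcal U$. For a good triple, $z\in\mathcal T_k$ for every $\epsilon$, and so $\Phi=0$. The following triples are good.

- The triple $C=(C_1,C_2,C_3)$, with $\mathcal U=\mathbb R^3$.
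- The triples $C'$ and $C'+B$, with $\mathcal U=\operatorname{span}\{\mathbf 1\}$.
- For $M\in\{C_i,C_i'\}$ and $\theta\in\{0,1\}$, the triple with $M+\theta B_i$, $H-\theta B_i$ and $2I-H-M$ in positions $i$, $i+1$ and $i+2$. The last matrix is positive semidefinite because $H,M\preceq I$. Take $\mathcal U=\operatorname{span}\{\mathbf 1,e_i\}$ for $M=C_i$, and $\mathcal U=\operatorname{span}\{\mathbf 1\}$ for $M=C_i'$.

Comparing $\theta=1$ with $\theta=0$ in the last family gives

$$
\psi_i(M+B_i)-\psi_i(M)=\psi_{i+1}(H)-\psi_{i+1}(H-B_i).
$$

The right side is the same for $M=C_i$ and $M=C_i'$. Summing over $i$ yields $\Phi(C+B)-\Phi(C)=\Phi(C'+B)-\Phi(C')$, and hence $\Phi(C+B)=0$.

Now fix the triple $C+B$. If some $\epsilon_g=0$, consider the vectors $e_a\otimes\chi$, where $\chi$ is an indicator prescribing all coordinates except $y_g$. They are annihilated by every $B_i$, are joint eigenvectors with eigenvalues in $\{0,1\}$, and sum to $z$. The corresponding summands of $\Phi(C+B)$ therefore vanish. This leaves $F(Q)z=\tau z$ for the dataset $Q$ with all switches equal to one.

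It remains to show that $Q$ has $\mathcal T_k=\{0\}$. In the basis $b_i/\sqrt2,\,w$ of the invariant plane above, $C_i+B_i$ acts as

$$
\begin{pmatrix}1&\sqrt2/3\\ \sqrt2/3&2/3\end{pmatrix},
$$

with eigenvalues $4/3$ and $1/3$. A joint eigenvector with eigenvalues in $\{0,1\}$ is thus orthogonal to $w,b_1,b_2,b_3$. It is then a joint eigenvector of the $C_i$ and $X_g$, so it is a multiple of a coordinate vector $e_a\otimes e_y$. That vector is not orthogonal to $b_{a-1}$, a contradiction. ∎

## Appendix B. Reduction to polynomials in one variable

We prove (3.3) in the following form. For all $N\ge0$, $0\le k\le N$, $S\subseteq[N]$ and $r\ge0$, the maximum of $\mathbb E[tf^2]/\mathbb E[f^2]$ over nonzero $f\in\mathcal V_r$ is attained by a polynomial in $t$ of degree at most $r$.

We use induction on $r$, the case $r=0$ being immediate. If $t$ takes at most $r+1$ values, the indicator of its largest value is such a polynomial and is a maximizer.

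Otherwise, let $\theta_0<\dots<\theta_r$ be the zeros of the orthogonal polynomial of degree $r+1$ for the law of $t$. By Gaussian quadrature [11, Ch. 3], they lie between the extreme values of $t$, and there are weights $\lambda_l>0$ with

$$
\mathbb E[p(t)]=\sum_{l=0}^r\lambda_l\,p(\theta_l)\qquad\text{whenever }\deg p\le2r+1. \tag{B.1}
$$

Applying (B.1) to $q^2$ and $tq^2$ shows that $\xi_{r,s}=\theta_r$. The maximum in (3.1) is attained when $q$ vanishes at the other nodes.

Let $f\in\mathcal V_r$ be a maximizer, represented by a multilinear polynomial. The maximizers, together with zero, form the top eigenspace of the quadratic form $\mathbb E[tf^2]$. This space is invariant under the permutations that preserve $S$.

Suppose first that $f$ is fixed by all these permutations. Averaging over them turns a monomial with $a$ variables in $S$ and $b$ outside into a multiple of $\binom ta\binom{k-t}b$. Hence $f$ is a polynomial in $t$ of degree at most $r$.

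Otherwise, $f$ is changed by exchanging two indices $i,j$ that are both in $S$ or both outside it. Subtracting the exchanged function gives a maximizer $(x_i-x_j)g$, where $g$ has degree at most $r-1$ in the other variables. Conditional on $x_i\ne x_j$, these $N-2$ variables are uniform among the binary vectors with $k-1$ ones, and $x_i+x_j=1$. By induction, there is then a maximizer of the form $\tilde f=(x_i-x_j)q(t)$ with $\deg q\le r-1$.

The conditional expectation $\omega(t)=\mathbb E[(x_i-x_j)^2\mid t]$ equals

$$
\frac{2t(s-t)}{s(s-1)}\quad\text{if }i,j\in S,\qquad
\frac{2(k-t)(N-s-k+t)}{(N-s)(N-s-1)}\quad\text{if }i,j\notin S.
$$

It is a concave quadratic that is nonnegative at all values of $t$, and hence at every $\theta_l$. The polynomial $(\theta_r-t)q(t)^2\omega(t)$ has degree at most $2r+1$, so (B.1) gives

$$
\mathbb E[(\theta_r-t)\tilde f^{\,2}]=\sum_{l=0}^r\lambda_l(\theta_r-\theta_l)\,q(\theta_l)^2\,\omega(\theta_l)\ge0.
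$$

The maximum is therefore at most $\theta_r=\xi_{r,s}$, a value attained by a polynomial in $t$ of degree at most $r$. ∎
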